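# Limits of Weight Updating in the Proximal Gradient Method for Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banjac and Goulart minimize a convex function over $k$-sparse vectors by penalizing all but the $k$ largest entries and running the proximal gradient method with a changing penalty weight. We study what such changes can achieve in the worst case, relative to the best $s$-sparse point with $s\ge2$. The objective is nonnegative, has restricted condition number $\kappa\ge8$, and carries no box constraint. Its gradient has global Lipschitz constant $L_f$, equal to $\lambda$ times the restricted strong convexity constant, and the step size is $1/(2L_f)$. For $C\kappa^2\log^2\kappa\le k/s\le\lambda^2/128$, with $C$ an absolute constant, we prove that the smallest relative error that weight updating can guarantee is $\Theta(\kappa s/k)$. An explicit rule attains it. In the same range, constant, increasing and slowly decreasing weights have worst-case error $\Omega(\kappa^2s/k)$, and the original update rule has worst-case error $\Omega(1)$. We also show that no choice of weights guarantees zero error when $k-1<\lambda^2(s-1)$. The lower bounds use least-squares objectives and hold for all initial points in any prescribed ball.

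## I. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L_f$-Lipschitz gradient. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to }\operatorname{card}(x)\le k. \tag{P}$$

Banjac and Goulart [1] replace the constraint by a penalty, which gives the objective

$$h_\gamma(x):=f(x)+\gamma\big(\|x\|_1-\|x\|_{[k]}\big), \tag{1}$$

where $\|x\|_{[k]}$ is the sum of the $k$ largest magnitudes in $x$. They apply the proximal gradient method (PGM) with step size $1/L$, where $L>L_f$. For $\gamma=\infty$ this is the projected gradient method. They report better solutions when the weight is reset after each gradient step $y^t$ to

$$\gamma_t=\|\nabla f(y^t)\|_\infty. \tag{2}$$

We ask how much can be gained from this or any other way of updating the weight.

Since (P) is NP-hard, it is customary to compare the output with $f_s:=\min\{f(z)\mid\operatorname{card}(z)\le s\}$ for some $s\le k$. We say that $x$ has *relative error* at most $\varepsilon$ if $f(x)\le(1+\varepsilon)f_s$. Let $\mu$ and $\beta$ bound the curvature of $f$ along sparse directions from below and above, and put $\kappa=\beta/\mu$ and $\lambda=L_f/\mu$. The second ratio can be far larger than the first. For least squares with $m$ equations, a trace argument gives $\lambda\ge n/m$.

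The penalty in (1), also called the trimmed lasso, is studied in [2]–[5]. These works give thresholds for exactness of the penalty, and recovery guarantees for local minimizers or for points with a small penalized objective. They do not determine what a varying weight can achieve.

More is known for $\gamma=\infty$. Sharpening [6], Liu and Barber [7, Theorem 1 and Lemma 1] show that the projected gradient method with step size $1/L$, $L\ge\beta$, satisfies

$$\inf_t f(x^t)\le f_s\qquad\text{whenever } k>(L/\mu)^2s. \tag{3}$$

The authors in [7]–[9] show that the square is necessary by starting the method at a bad fixed point. This argument does not extend to varying weights. With $\gamma=0$ and strongly convex $f$, for instance, the method forgets its initial point.

We prove lower bounds that hold for all weight sequences at once and need no adversarial initial point. We also give a weighting rule that matches them. For nonnegative $f$, $L=2L_f$, $s\ge2$, $\kappa\ge8$ and $C\kappa^2\log^2\kappa\le k/s\le\lambda^2/128$, the results are as follows.

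| Weights | Worst-case relative error |
|---|---|
| $\gamma_t=\infty$, or rule (2) | $\Omega(1)$ |
| constant, increasing or slowly decreasing | $\Omega(\kappa^2s/k)$ |
| best possible | $\Theta(\kappa s/k)$ |

In this range, updating the weight beats every fixed weight by a factor of order $\kappa$, even if the fixed weight is tuned to the instance. Rule (2) does not realize this gain.

These results concern the step sizes admitted in [1]. With steps of order $1/\beta$, (3) needs only $k=O(\kappa^2s)$, and the modified methods of [7], [8] need only $k=O(\kappa s)$. Our bounds therefore measure how far the weight can substitute for a longer step.

Our rule postpones the projection for several iterations, an idea that appears in [10]–[12]. Bounding the support of a soft-thresholded iterate through restricted smoothness is a standard device, used for example in [13]. Our examples fill the support with many nearly useless entries, as do those in [7], [8].

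Section II fixes the setting. Section III presents and analyzes the weighting rule, Section IV contains the lower bounds, and Section V states what remains open.

*Notation*

For an index set $Q$, the vector $x_Q$ agrees with $x$ on $Q$ and vanishes elsewhere, and $\nabla_Qf:=(\nabla f)_Q$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_Q$ is the indicator vector of $Q$. The mean of the entries of $v$ is $\bar v$. Soft thresholding $S_a(x)=\operatorname{sign}(x)\max(|x|-a,0)$ acts entrywise, with $S_\infty=0$.

## II. PROBLEM SETTING

We omit the optional box constraint of [1] and work under the following conditions.

**Assumption 1.**

a) The function $f$ is convex and nonnegative, and $\nabla f$ is $L_f$-Lipschitz.

b) There are $0<\mu\le\beta\le L_f$ such that, for all $x$ and all $d$ with $\operatorname{card}(d)\le3k$,
$$\tfrac\mu2\|d\|^2\le f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le\tfrac\beta2\|d\|^2 .$$

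With weights $\gamma_t\in[0,\infty]$, the method of [1] takes the following form.

> **Algorithm 1** PGM with varying weights
>
> For $t=1,2,\dots$
> 1. Set $y^t=x^{t-1}-\nabla f(x^{t-1})/L$.
> 2. Let $T^t$ index $k$ entries of $y^t$ of largest magnitude.
> 3. Set $x^t_i=y^t_i$ for $i\in T^t$, and $x_i^t=S_{\gamma_t/L}(y^t_i)$ otherwise.

The set $T^t$ does not depend on $\gamma_t$, and it also indexes $k$ largest magnitudes of $x^t$. In [1] the last iterate is projected onto the feasible set and then *polished*, which means that $f$ is minimized over vectors supported on $T^t$.

Suppose that $\gamma_t=\gamma\in(0,\infty)$. The vector $\xi^t:=L(y^t-x^t)/\gamma$ then satisfies $\|\xi^t\|_\infty\le1$, and $\xi^t_j=\operatorname{sign}(x^t_j)$ on $\operatorname{supp}(x^t)\setminus T^t$. By [1, Eq. (9)],

$$h_\gamma(x^{t-1})-h_\gamma(x^t)\ge\tfrac{L-L_f}2\|x^t-x^{t-1}\|^2. \tag{4}$$

We also use the standard fact that $x\mapsto x-\nabla f(x)/L$ is nonexpansive for $L\ge L_f$.

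**Lemma 1.** *Under Assumption 1, let $|Q|\le3k$ and $\operatorname{card}(x-x')\le3k$. Then*
$$\|\nabla_Qf(x)\|^2\le2\beta f(x),\qquad\|\nabla_Qf(x)-\nabla_Qf(x')\|\le\beta\|x-x'\|.$$

*Proof:* The first bound follows from
$$0\le f(x-\nabla_Qf(x)/\beta)\le f(x)-\|\nabla_Qf(x)\|^2/(2\beta).$$
For the second, apply the first to $u\mapsto f(u)-f(x')-\langle\nabla f(x'),u-x'\rangle$. This function satisfies Assumption 1, and its value at $x$ is at most $\frac\beta2\|x-x'\|^2$. ∎

## III. A WEIGHTING RULE

Throughout this section Assumption 1 holds and $L\ge2L_f$.

### A. Selection of the weights

The rule works in phases, each of which starts and ends at a $k$-sparse point. An arbitrary initial point becomes $k$-sparse after one iteration with infinite weight. For a target accuracy $\varepsilon\in(0,1]$, let
$$P:=\big\lceil\log_2\big(4\sqrt{\kappa/\varepsilon}\big)\big\rceil .$$

> **Algorithm 2** One phase, started at a $k$-sparse point $x^0$
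>
> 1. Set $g=\nabla f(x^0)$, $Z=\operatorname{supp}(x^0)$, $\Gamma=\max_{|Q|=s}\|g_Q\|$ and $\psi(a)=\|S_a(g)\|$.
> 2. If $\|g_Z\|\ge\Gamma$, perform one iteration with weight $\infty$ and end the phase.
> 3. Otherwise set $c=\Gamma/\sqrt s$ and $\delta=c/(4P)$. Choose $\gamma\in\{c/4+i\delta\mid i=1,\dots,P\}$ to minimize $\psi(\gamma-\delta)/\psi(\gamma)$.
> 4. Iterate with weight $\gamma$, writing $\Delta_t=h_\gamma(x^0)-h_\gamma(x^t)$, until the first $t\ge1$ with
> $$\Delta_t-\Delta_{t-1}\le(\beta/L)\Delta_t. \tag{5}$$
> 5. Use weight $\infty$ in place of $\gamma$ in this last iteration, and end the phase.

Step 3 is well defined, because there $\Gamma>0$ and the triangle inequality gives

$$\psi(\gamma)\ge\psi(c/2)\ge\Gamma-\sqrt s\,c/2=\Gamma/2. \tag{6}$$

Repeated phases form a run of Algorithm 1. The rule does not use $f_s$.

### B. Effect of the stopping test

**Lemma 2.** *Step 4 stops at an index $t\le2+\frac L\beta\ln\frac{16Lf(x^0)}{\Gamma^2}$. With $\Delta=\Delta_t$, its last iterate satisfies*
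$$\|x^t-x^0\|\le5\sqrt{\Delta/\beta},\qquad\|\nabla f(x^t)+\gamma\xi^t\|\le2\sqrt{\beta\Delta}.$$

*Proof:* Put $d^i=x^i-x^{i-1}$. By (4), $\Delta_i-\Delta_{i-1}\ge\frac L4\|d^i\|^2$. Since $L\|d^1\|=\|g+\gamma\xi^1\|\ge\psi(\gamma)$, (6) gives $\Delta_1\ge\Gamma^2/(16L)$. As long as (5) fails we have $\Delta_{i-1}<(1-\beta/L)\Delta_i$. Together with $\Delta_i\le h_\gamma(x^0)=f(x^0)$, this bounds $t$.

For $i<t$, the failure of (5) gives
$$\|d^i\|\le2\sqrt{\frac{\Delta_i-\Delta_{i-1}}L}\le\frac{2(\Delta_i-\Delta_{i-1})}{\sqrt{\beta\Delta_i}}\le\frac{4(\sqrt{\Delta_i}-\sqrt{\Delta_{i-1}})}{\sqrt\beta}.$$
For $i=t$, (5) and $L\ge2\beta$ give $\|d^t\|\le2\sqrt{\beta\Delta}/L\le\sqrt{\Delta/\beta}$. Summing proves the first inequality.

The vector $\nabla f(x^t)+\gamma\xi^t$ is $L$ times the difference of the gradient steps taken from $x^{t-1}$ and $x^t$. By nonexpansiveness its norm is at most $L\|d^t\|\le2\sqrt{\beta\Delta}$. ∎

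### C. Convergence

**Theorem 1.** *Suppose that Assumption 1 holds, $L\ge2L_f$, $\varepsilon\in(0,1]$ and*
$$k\ge2\cdot10^7\big(\kappa^2P^2+\kappa/\varepsilon\big)s. \tag{7}$$
*From any $k$-sparse $x^0$ and for any $\varepsilon_0>0$, repeated phases produce a $k$-sparse iterate $x$ with $f(x)-f_s\le\max\{\varepsilon f_s,\varepsilon_0\}$ within*
$$O\Big(\frac L\mu\,\log\frac L{\mu\varepsilon}\,\log\Big(2+\frac{f(x^0)}{\varepsilon_0}\Big)\Big)$$
*iterations of Algorithm 1.*

*Proof:* Consider a phase whose initial value $f_0=f(x^0)$ exceeds $(1+\varepsilon)f_s$, so that $f_0-f_s\ge\varepsilon f_0/2$. Let $z$ be $s$-sparse with $f(z)=f_s$. Put $U=\operatorname{supp}(z)$ and $G=\|g_{Z\cup U}\|$. Assumption 1 gives $f_s-f_0\ge-G\|z-x^0\|+\frac\mu2\|z-x^0\|^2$. Hence

$$\|z-x^0\|\le2G/\mu,\qquad2\mu(f_0-f_s)\le G^2\le\|g_Z\|^2+\Gamma^2. \tag{8}$$

Suppose first that the phase ends in step 2. The new iterate minimizes $\langle g,u-x^0\rangle+\frac L2\|u-x^0\|^2$ over $k$-sparse $u$. Comparison with $u=x^0-g_Z/L$ yields

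$$f(x^1)\le f_0-\frac{\|g_Z\|^2}{2L}\le f_0-\frac\mu{2L}(f_0-f_s). \tag{9}$$

In the other case $G^2\le2\Gamma^2$. Then (7) and (8) give

$$\|z-x^0\|\le\frac{3\Gamma}\mu,\qquad\Gamma^2\ge\mu(f_0-f_s)\ge\frac{\mu\varepsilon f_0}2,\qquad\frac c4\ge300\sqrt{\frac{\beta f_0}k}. \tag{10}$$

We show that the projection in step 5 loses at most half of the decrease made in step 4.

1\) *The chosen weight.* By Lemma 1 and (10), fewer than $k$ entries of $g$ exceed $c/4$ in magnitude. Thus $\psi(c/4)^2\le2\beta f_0\le4\kappa\Gamma^2/\varepsilon$, and (6) gives $\psi(c/4)/\psi(c/2)\le2^P$. This quotient is the product of the $P$ ratios in step 3. Therefore

$$\psi(\gamma-\delta)\le2\psi(\gamma). \tag{11}$$

2\) *The number of discarded entries.* Let $x,T,\xi,\Delta$ refer to the last iteration of step 4. Put $D=\operatorname{supp}(x)\setminus T$ and $e=\nabla f(x)+\gamma\xi$. Both $f(x)$ and $\Delta$ are at most $f_0$. For $Q\subseteq D$ with $|Q|\le3k$, Lemmas 1 and 2 give
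$$\gamma\sqrt{|Q|}\le\|\nabla_Qf(x)\|+\|e\|\le4\sqrt{\beta f_0}.$$
By (10), this forces

$$|D|\le k/75^2. \tag{12}$$

In particular $\operatorname{card}(x-x^0)\le3k$. For every $Q$ with $|Q|\le3k$, the same lemmas now give
$$\|(g+\gamma\xi)_Q\|\le\|e\|+\beta\|x-x^0\|\le7\sqrt{\beta\Delta}.$$
Taking $Q=\{j\mid|g_j|>\gamma\}$ shows that

$$\psi(\gamma)\le7\sqrt{\beta\Delta}. \tag{13}$$

Each $j\in D$ has $|\xi_j|=1$, so $\delta\le|S_{\gamma-\delta}(g_j)|+|g_j+\gamma\xi_j|$. Taking norms over $D$ and using (11) and (13), we obtain a second bound,

$$\delta\sqrt{|D|}\le\psi(\gamma-\delta)+7\sqrt{\beta\Delta}\le21\sqrt{\beta\Delta}. \tag{14}$$

3\) *The size of the discarded entries.* The set $T\setminus U$ has at least $k/2$ elements. On it $z$ vanishes, and every magnitude of $x$ is at least as large as those on $D$. Hence
$$\|x_D\|\le\sqrt{\frac{2|D|}k}\,\|x-z\|\le\sqrt{\frac{2|D|}k}\Big(\frac{3\Gamma}\mu+5\sqrt{\frac\Delta\beta}\Big).$$
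Use (14) and $\delta=\Gamma/(4P\sqrt s)$ for the first term, and (12) for the second. By (7),
$$\|x_D\|\le\Big(357\,\kappa P\sqrt{s/k}+\tfrac1{10}\Big)\sqrt{\Delta/\beta}\le\tfrac15\sqrt{\Delta/\beta}.$$

4\) *The projection.* The phase ends at $x_T=x-x_D$. Since $f(x)+\gamma\|x_D\|_1=f_0-\Delta$,
$$f(x_T)\le f_0-\Delta-\langle e,x_D\rangle+\tfrac\beta2\|x_D\|^2\le f_0-\Delta+\tfrac25\Delta+\tfrac1{50}\Delta\le f_0-\tfrac12\Delta .$$
By (6), (10) and (13), $\Delta\ge\Gamma^2/(196\beta)\ge(f_0-f_s)/(196\kappa)$. The phase therefore removes at least a fraction $1/(392\kappa)$ of the gap $f_0-f_s$.

Put $\Lambda=\ln(32L/(\mu\varepsilon))$. By Lemma 2 and (10), this phase has at most $2L\Lambda/\beta$ iterations. Combining this with (9), a phase of either kind with $t$ iterations multiplies the gap by at most $\exp(-t\mu/(784L\Lambda))$. The iteration bound follows. ∎

## IV. LOWER BOUNDS

Fix $2\le s\le k$ and $1<\kappa\le\lambda\le L$, and normalize $\mu=1$. Write
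$$\eta=1/L,\qquad k'=k-1,\qquad s'=s-1,\qquad\varrho=k'/s'\in[k/s,\,2k/s].$$

We call $f(x)=\frac12\|Ax-b\|^2$ *regular* if its Hessian $H$ satisfies $I\preceq H\preceq\lambda I$ and $d^THd\le\kappa\|d\|^2$ whenever $\operatorname{card}(d)\le3k$. Such a function satisfies Assumption 1 with $\beta=\kappa$ and $L_f=\lambda$. A sum of regular functions of disjoint sets of variables is regular. Given a set $T$ of $k$ indices, let $F$ be the minimum of $f$ over vectors supported on $T$.

**Definition 1.** A family of weight sequences, or a weighting rule, is *$\ell$-trapped* if for every $R_0>0$ there are a regular $f$ with $\|H\|_2=\lambda$ and a set $T$ such that:

- $F-f_s>\ell F$;
- every run of Algorithm 1 with these weights and $\|x^0\|\le R_0$ has $T^t=T$ for all $t\ge1$.

On such an instance the relative error exceeds $\ell$ at every stopping time, even after polishing. The requirement $\|H\|_2=\lambda$ ensures that the Lipschitz constant is not overestimated. The dimensions below do not depend on $R_0$, so Gaussian restarts are also covered, with probability as close to one as desired.

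### A. Two supporting lemmas

The *frozen iteration* is Algorithm 1 with $T^t$ replaced by the fixed set $T$. We say that $f$ has a *uniform margin* on a family $\mathcal W$ of weight sequences if there is $m>0$ such that every frozen run from $x^0=0$ with weights in $\mathcal W$ satisfies
$$\min_{i\in T}|y_i^t|-\max_{j\notin T}|y^t_j|\ge m\qquad\text{for all }t\ge1.$$

**Lemma 3.** *Let $\mathcal W$ be invariant under positive scaling. If a regular $f$ has a uniform margin on $\mathcal W$ and $F-f_s>\ell F$, then $\mathcal W$ is $\ell$-trapped.*

*Proof:* Append variables $x'\in\mathbb R^N$ with cost $\frac12\|x'\|^2+\frac{\lambda-1}{2N}(\mathbf 1^Tx')^2$. For large $N$ this cost is regular, and it makes $\|H\|_2=\lambda$. It changes neither $F$ nor $f_s$, and $x'$ stays zero in frozen runs from the origin.

Next replace $f(x)$ by $a^2f(x/a)$. This preserves $H$ and $f_s/F$, and multiplies weights, iterates and margin by $a$. Both steps of the frozen iteration are nonexpansive. Moving the initial point by at most $R_0$ therefore moves each $y^t$ by at most $R_0$. If $am>2R_0$, the margin stays positive, and by induction Algorithm 1 coincides with the frozen iteration. ∎

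All our examples have variables $(u,v,w)\in\mathbb R\times\mathbb R^{k'}\times\mathbb R^N$, and $T$ indexes $(u,v)$. For positive parameters $R,\sigma,\tau$, put $r=R-u/\sqrt{k'}$ and $p=\bar v-\tau$, and define

$$f_T(u,v)=\tfrac{k'}2r^2+\tfrac12\|v-\tau\mathbf 1\|^2+\tfrac{\sigma k'}2(p-r)^2. \tag{15}$$

The Hessian of $f_T$ has eigenvalues $1$ and $1+2\sigma$. The large entry $u$ serves to pull the entries of $v$ into the support in the first iteration.

**Lemma 4.** *Let $f_W(w)$ be regular with $f_W(0)>0$, and let some $s'$-sparse $w$ satisfy $f_W(w)\le f_W(0)-G$. Suppose that, for all weights in $\mathcal W$, the iteration*
$$w^0=0,\qquad y^t=w^{t-1}-\eta\nabla f_W(w^{t-1}),\qquad w^t=S_{\eta\gamma_t}(y^t)$$
*keeps $\|y^t\|_\infty\le\omega$. Then for every*
$$\ell<\frac{G-k'\omega^2/2}{f_W(0)} \tag{16}$$
*there are $R,\sigma,\tau$ such that $f=f_T+f_W$ is regular, has a uniform margin on $\mathcal W$, and satisfies $F-f_s>\ell F$.*

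*Proof:* Take $\tau>\omega$ and $0<\sigma\le(\kappa-1)/2$. The frozen iteration applies gradient descent to $f_T$, and the entries of $v$ remain equal. Each step multiplies $r+p$ by $1-\eta$ and $r-p$ by $1-(1+2\sigma)\eta$. Starting from $(r,p)=(R,-\tau)$, we get
$$2p^t=(R-\tau)(1-\eta)^t-(R+\tau)\big(1-(1+2\sigma)\eta\big)^t.$$
For large $R$ this is nonnegative at $t=1$, and hence for all $t\ge1$. Also $r^t\le(1-\eta)R$, so $u^t\ge\eta R\ge\tau$ for large $R$. The margin is therefore at least $\tau-\omega$.

Since $\min f_T=0$, we have $F=f_W(0)$. The $s$-sparse point with $r=0$, $v=0$ and the given $w$ shows that $F-f_s\ge G-k'(1+\sigma)\tau^2/2$. Now take $\tau$ close to $\omega$ and $\sigma$ small. ∎

### B. Arbitrary weights

**Theorem 2.** *The family of all sequences in $[0,\infty]$ is $\ell$-trapped in each of the following cases.*

*a) $\varrho<\lambda^2$ and $\ell=0$.*

*b) $2\le\kappa\le\varrho\le\lambda^2/4$ and $\ell=\kappa s/(24k)$.*

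*c) $\varrho\le\kappa^2/4$ and $\ell=1/8$.*

*d) $\kappa\ge8$, $\lambda\ge5\kappa J^2$, $\varrho\le\kappa^2J/144$ and $\ell=16^{-J}/3$, where $J\ge1$ is an integer.*

*Proof:* By Lemmas 3 and 4, it suffices to construct $f_W$.

1\) For parts a)–c), take $1<a\le\lambda$, $N\ge s'$ and
$$f_W(w)=\tfrac12\|w-\mathbf 1\|^2+\tfrac{a-1}{2N}\big(\mathbf 1^T(w-\mathbf 1)\big)^2 .$$
This function is regular if $a\le\kappa$ or $1+3k(a-1)/N\le\kappa$. The entries of the iterates remain equal. A gradient step maps their common value $\bar w\in[0,1]$ to $\bar w+\eta a(1-\bar w)\in[0,1]$, and soft thresholding preserves $[0,1]$. Thus we may take $\omega=1$.

We have $f_W(0)=aN/2$. Minimizing along the indicator vector of $s'$ coordinates gives $G=a^2s'/\big(2+2(a-1)s'/N\big)$. The right-hand side of (16) is therefore

$$\frac{s'}{aN}\Big(\frac{a^2}{1+(a-1)s'/N}-\varrho\Big). \tag{17}$$

For a), take $a=\lambda$ and $N$ large. Then (17) is positive.

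For b), take $a=\lambda$ and $N=\lceil6k\lambda/\kappa\rceil\le7k\lambda/\kappa$. The function is regular because $1+\kappa/2\le\kappa$. Since $(a-1)s'/N\le1/6$, the bracket in (17) exceeds $0.6\lambda^2$. As $s'\ge s/2$, (17) exceeds $\kappa s/(24k)$.

For c), take $a=\kappa$ and $N=\lceil\kappa s'\rceil\le2\kappa s'$. The bracket exceeds $\kappa^2/4$, so (17) exceeds $1/8$.

2\) For part d), divide the entries of $w$ into layers $l=1,\dots,J$ of sizes $N_l=16^{J-l}\lceil\kappa s'\rceil$. On the span of the normalized layer indicators, let $H$ have the matrix $\frac\kappa2\big(4^{-|l-j|}\big)_{l,j}$. On the orthogonal complement, let $H$ be the identity. By Gershgorin's theorem, $I\preceq H\preceq\kappa I$. Set $f_W(w)=\frac12(w-\mathbf 1)^TH(w-\mathbf 1)$.

The iterates are constant on each layer. Call these values $w_1,\dots,w_J$, and put $w_0=0$. We claim that both steps of the iteration preserve the bound
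$$V:=\sum_{l=1}^J(w_l-w_{l-1})^2\le9 .$$
Soft thresholding does so because it is 1-Lipschitz and fixes zero.

For the gradient step, put $e_l=w_l-1$ for $0\le l\le J$ and $e_l=0$ for $l>J$. Define
$$d_l=e_l-e_{l-1},\qquad Y=\sum_{l\ge1}d_l^2=V+e_J^2,\qquad b_l=\sum_{i\ge1}16^{-i}e_{l+i}.$$
The gradient on layer $l$ equals $\frac\kappa2(e_1+\dots+e_l+b_l)$. Hence, for $1\le l\le J$, the step replaces $d_l$ by $d_l-h(e_l+\zeta_l)$, where
$$h=\frac{\eta\kappa}2\le\frac1{10J^2},\qquad\zeta_1=b_1,\qquad\zeta_l=b_l-b_{l-1}\quad(l\ge2).$$

The sequence $b_l-b_{l-1}=\sum_i16^{-i}d_{l+i}$ has norm at most $\sqrt Y/15$. From $|e_i|\le1+i\sqrt Y$ we get $|b_0|\le\frac1{15}+\frac{16}{225}\sqrt Y$. Regarding $d,e,\zeta$ as vectors indexed by $1,\dots,J$, it follows that $\|\zeta\|\le(1+2\sqrt Y)/14$. Telescoping gives $2\langle d,e\rangle=V+e_J^2-e_0^2=Y-1$, and so
$$2\langle d,e+\zeta\rangle\ge Y-1-\tfrac17\sqrt Y\,(1+2\sqrt Y)\ge\tfrac12V-2 .$$
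If $V\le9$, then $|e_l|\le4\sqrt J$, which gives $\|e\|\le4J$, $Y\le25J$ and $\|\zeta\|\le J$. The new value of $V$ is thus at most
$$V-h(V/2-2)+25h^2J^2\le(1-h/2)V+9h/2\le9 .$$
This proves the claim. Since $V=0$ initially, we may take $\omega=3\sqrt J$.

At $w=0$ the gradient on layer $J$ is $-\kappa J/2$. A set $U$ of $s'$ indices in that layer has $\mathbf 1_U^TH\mathbf 1_U\le s'+\kappa s'^2/(2N_J)\le2s'$. We may therefore take $G=s'\kappa^2J^2/16$. The hypothesis on $\varrho$ gives $k'\omega^2/2\le G/2$. Finally,
$$f_W(0)\le\tfrac\kappa2\sum_lN_l\le\kappa^2s'16^J/15,$$
so the right-hand side of (16) is at least $\frac{15}{32}16^{-J}>\ell$. ∎

Compare part a) with (3). As $L\downarrow L_f$, infinite weights reach the value $f_s$ when $k>\lambda^2s$, whereas no weights guarantee this when $k-1<\lambda^2(s-1)$. For large $s$, weight updating does not even improve the leading constant.

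Part d) shows that some logarithmic factor in (7) is necessary. Take $J=\lfloor\log_{16}(\kappa/3)\rfloor$ with $\kappa$ large and $\lambda\ge5\kappa J^2$. Relative error $1/\kappa$ then requires $k=\Omega(s\kappa^2\log\kappa)$.

### C. Weights that do not decrease quickly

Algorithm 2 lowers the weight abruptly. The next result shows that constant or increasing weights, and slow continuation, cannot match its guarantee when $\kappa$ is large.

**Theorem 3.** *Let $\kappa\ge8$, $\kappa^2\le\varrho\le\lambda^2/64$ and $\nu=\kappa/(200\sqrt\varrho)$. The family of sequences satisfying $\gamma_{t+1}\ge(1-\nu\eta)\gamma_t$ for all $t$ is $\ell$-trapped with $\ell=\kappa^2s/(1000k)$.*

*Proof:* 1) *The instance.* Put
$$N=\Big\lceil\frac{25k'}{4(\kappa-4)}\Big\rceil,\qquad\alpha=\frac{25k'}{4N}\in\Big[\frac\kappa4,\kappa-4\Big],\qquad\omega=\frac1{1+3\alpha/5},\qquad\theta=\frac1{4\sqrt\varrho}.$$
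Take $\sigma=1$ and $\tau=\omega+\theta$ in (15), write $q=\bar w-\omega$, and let
$$f=f_T(u,v)+\tfrac12\|w-\omega\mathbf 1\|^2+\tfrac{k'}2\big(p-\tfrac52q\big)^2.$$
Then $I\preceq H\preceq(4+\alpha)I$, so $f$ is regular.

In frozen runs from the origin, the entries of $v$ stay equal, and so do those of $w$. We can thus describe the state by $z=(r,p,q)$. The gradient step is $z\mapsto Mz$, where
$$M=I-\eta B,\qquad B=\begin{pmatrix}2&-1&0\\-1&3&-5/2\\0&-2\alpha/5&1+\alpha\end{pmatrix}.$$
All entries of $M$ are nonnegative. The thresholding step applies $S_{\eta\gamma}$ to $\omega+q$.

2\) *Invariant sets.* Put $\hat\gamma=\min(\gamma,1)$ and define
$$E_\gamma=-\omega\hat\gamma\,(\tfrac12,1,1),\qquad\mathcal C=\{z\mid r\ge0,\ p\ge q\ge0\},\qquad\mathcal C_\gamma=E_\gamma+\mathcal C .$$
We have $M\mathcal C\subseteq\mathcal C$, because the second entry of $Mz$ minus the third equals
$$\eta r+\big(1-(3+\tfrac{2\alpha}5)\eta\big)(p-q)+\eta\big(\tfrac12+\tfrac{3\alpha}5\big)q .$$

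Suppose that $M(z-E_\gamma)=(\tilde r,\tilde p,\tilde q)\in\mathcal C$, as holds in particular for $z\in\mathcal C_\gamma$. Since $ME_\gamma=E_\gamma+(0,0,\eta\hat\gamma)$, the values after the gradient step are
$$\bar v=(1-\hat\gamma)\omega+\theta+\tilde p,\qquad\bar w=(1-\hat\gamma)\omega+\eta\hat\gamma+\tilde q\ge0 .$$
Hence

$$\bar v-|\bar w|\ge\theta-\eta\ge\theta/2. \tag{18}$$

Thresholding with weight $\gamma$ removes the term $\eta\hat\gamma$ and replaces $\tilde q$ by a number in $[0,\tilde q]$. The next state therefore lies in $\mathcal C_\gamma$.

3\) *The first two iterations.* We have $z^0=(R,-\tau,-\omega)$. As $R\to\infty$, uniformly in the weights, both $Mz^0$ and $z^1$ equal $R(1-2\eta,\eta,0)+O(1)$. Consequently
$$M(z^1-E_{\gamma_2})=R\big((1-2\eta)^2+\eta^2,\ \eta(2-5\eta),\ \tfrac{2\alpha}5\eta^2\big)+O(1).$$
The leading vector is interior to $\mathcal C$. For large $R$, it follows that $\bar v-|\bar w|\ge\theta/2$ at $y^1$ and $y^2$, and that $z^2\in\mathcal C_{\gamma_2}$.

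4\) *Later iterations.* Measure distances in the norm $\max(|r|,|p|,\frac52|q|)$. The nonnegative matrix $M$ has the eigenvector $(1,1,\frac25)$ with eigenvalue $1-\eta$. Each frozen iteration is therefore a contraction with factor $1-\eta$.

If $\hat\gamma_{t+1}\ge\hat\gamma_t$, then $\mathcal C_{\gamma_t}\subseteq\mathcal C_{\gamma_{t+1}}$, because $(\frac12,1,1)\in\mathcal C$. Otherwise $\hat\gamma_t-\hat\gamma_{t+1}\le\nu\eta$, and the two sets differ by a translation of norm at most $\frac52\omega\nu\eta$. Induction on $t\ge2$ gives
$$\operatorname{dist}(z^t,\mathcal C_{\gamma_{t+1}})\le\tfrac52\omega\nu\le\theta/3 ,$$
where we used $\omega\le20/(3\kappa)$. The function $\bar v-|\bar w|$ is $\frac75$-Lipschitz in this norm. By (18), it is at least $\theta/2-7\theta/15=\theta/30$ at every $y^t$.

It remains to check the entry $u$. Let $\hat z^t=M^t(R,0,0)\ge0$. Thresholding maps $q$ to at most $\max(q,0)$, so $z^t\le\hat z^t$ entrywise by induction. The vector $(1,1,\frac5{2\alpha})$ is a left eigenvector of $M$ with eigenvalue $1-\eta$. Thus $r^t+p^t\le(1-\eta)R$ for $t\ge1$. If $\eta R\ge\tau$, we obtain $u^t/\sqrt{k'}=R-r^t\ge\tau+p^t=\bar v^t>0$. The margin is therefore uniform.

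5\) *The error.* At the state $E_\infty$ we have $v=\theta\mathbf 1$ and $w=0$. The gradient there is zero on $T$ and $-1$ on each entry of $w$. This point attains $F$. Since $f$ is a quadratic that vanishes at its minimizer, where $w=\omega\mathbf 1$, we get $F=N\omega/2$.

Now set $v=0$, and set $s'$ entries of $w$ to $\frac12$. The resulting point is $s$-sparse, and $f$ changes by
$$-\frac{s'}2+\frac12\Big[2k'\theta^2+\frac{s'}4+k'\Big(\theta+\frac{5s'}{4N}\Big)^2\Big]\le-\frac{s'}2+\frac12\Big[\frac{s'}2+\frac{\alpha s'^2}{2N}\Big]\le-\frac{s'}5 .$$
Here we used $k'\theta^2=s'/16$ and $\alpha s'/N=4\alpha^2/(25\varrho)\le4/25$. It follows that
$$\frac{F-f_s}F\ge\frac{6\alpha s'}{25N}=\frac{24\alpha^2}{625\varrho}>\frac{\kappa^2s}{1000k},$$
and Lemma 3 applies. ∎

### D. The rule of Banjac and Goulart

**Theorem 4.** *Let $\kappa\ge2$, $\lambda\ge3$, $L\le2\lambda$ and $\varrho\le\lambda^2/2$. Both rule (2) and the constant weight $\infty$ are $\frac1{200}$-trapped.*

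*Proof:* We use one coordinate to keep the weight in (2) large. Let $w=(w',w'')\in\mathbb R^{s'}\times\mathbb R^{1+N'}$ and $f_W(w)=\frac12\|w'-\mathbf 1\|^2+\phi(w'')$. Here $\phi$ is the quadratic with minimum zero, Hessian $I+oo^T$ and gradient $g$ at the origin, where
$$o=\Big(\frac1{\sqrt2},\ \sqrt{\frac{\lambda-3/2}{N'}}\,\mathbf 1\Big),\qquad g=\Big(0,\ -\frac{2\sqrt2\,L}{\sqrt{N'(\lambda-3/2)}}\,\mathbf 1\Big).$$
For large $N'$, the function $f_W$ is regular and $\|\nabla f_W(0)\|_\infty=1$. Moreover,
$$\phi(0)=\tfrac12g^T(I+oo^T)^{-1}g=\frac{6L^2}{\lambda(\lambda-3/2)}\le48 .$$

If all weights are at least 1, then $w^t=0$ throughout. Lemma 4 applies to these weights with $\omega=1/\lambda$ and $G=s'/2$. The right-hand side of (16) is at least $(s'/4)/(s'/2+48)>1/200$. In these runs $\|\nabla f(y^t)\|_\infty\ge2$, because the first entry of $\nabla\phi(-\eta g)$ equals 2.

Pad and scale by $a$ as in the proof of Lemma 3, taking also $a\ge\lambda R_0$. That proof gives $T^t=T$ as long as all weights are at least $a$, which covers the weight $\infty$. If $\gamma_1,\dots,\gamma_{t-1}\ge a$, then $y^t$ is within $R_0$ of its value in the run from the origin. Rule (2) then selects $\gamma_t\ge2a-\lambda R_0\ge a$, and induction completes the proof. ∎

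### E. Matching bounds

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $s\ge2$, $\kappa\ge8$, $L=2L_f$ and $C\kappa^2\log^2\kappa\le k/s\le\lambda^2/128$. Over functions satisfying Assumption 1 with $f_s>0$, the smallest relative error that Algorithm 1 can guarantee through its weights lies between*
$$\frac{\kappa s}{24k}\qquad\text{and}\qquad4\cdot10^7\,\frac{\kappa s}k .$$
*The worst-case error is at least $\kappa^2s/(1000k)$ for the weights of Theorem 3, and at least $1/200$ for rule (2) and for $\gamma_t=\infty$.*

*Proof:* The lower bounds are Theorems 2b), 3 and 4. For the upper bound, apply Theorem 1 with $\varepsilon=4\cdot10^7\kappa s/k$ and $\varepsilon_0=\varepsilon f_s$. Then $P\le3+\frac12\log_2(k/s)$. For $C$ large enough, both $\varepsilon\le1$ and (7) hold. ∎

## V. CONCLUSION

In the range of Corollary 1, the best way of updating the weight in the method of [1] has worst-case relative error $\Theta(\kappa s/k)$. Fixed and slowly decreasing weights are worse by at least a factor of order $\kappa$, and rule (2) can have constant error. For matching $f_s$ exactly, no weighting improves the leading constant of the projected gradient method. These are worst-case statements with unoptimized constants, so they do not conflict with the experiments on random instances in [1].

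Our bounds do not match when $k/s$ lies between the orders $\kappa^2$ and $\kappa^2\log^2\kappa$. For relative error $1/\kappa$ and large $\lambda$, we have shown that the required ratio $k/s$ is between the orders $\kappa^2\log\kappa$ and $\kappa^2\log^2\kappa$. The correct power of the logarithm remains open.
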